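# Sample Complexity of CVaR-Robust Off-Policy Evaluation via Human Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust off-policy evaluation (OPE) becomes less pessimistic when a domain expert says which features of the environment can shift. We determine, up to logarithmic factors, how much data it takes to use such an input. We consider finite discounted Markov decision processes with effective horizon $H\ge2$, ordered state features, rectangular CVaR (worst-case subpopulation) uncertainty sets, and equally many independent transitions from each state-action pair. For every nonempty set of shifting features, we prove a minimax lower bound and show that the plug-in estimator nearly attains it.

Only the last run of consecutive shifting features matters. Let $J$ count the configurations of the features before this run, and $K$ those of the run itself. For a fixed subpopulation size and small error $\varepsilon$, the sample complexity per pair is $\tilde\Theta(JH^4/\varepsilon^2)$ if the run ends at the last feature, and $\tilde\Theta((JH^4+JKH^3)/\varepsilon^2)$ otherwise. Thus, declaring a single binary feature invariant can multiply the cost by nearly the number of states. Also, a conditional shift can cost nearly a factor $H$ more than the corresponding marginal shift.

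## 1 Introduction

The purpose of off-policy evaluation is to judge a policy from existing data before anyone is exposed to it. When the deployment environment may differ from the one that produced the data, robust OPE reports the worst value over a set of plausible environments. If every aspect of the dynamics is allowed to change, this value is often too low to be useful.

Singh, Joshi, Doshi-Velez and Lakkaraju [1] proposed to let a human expert shrink the set. In their method, ROPE, the next state has two parts $(s^1,s^2)$. The distribution of $s^1$ may shift, while that of $s^2$ given $s^1$ stays fixed. For KL sets they state an error bound corresponding to $\tilde O(|\mathcal S|^2H^4/\varepsilon^2)$ samples per state-action pair, where $H=1/(1-\gamma)$. They note that the dependence on $|\mathcal S|$ is worse than in non-robust evaluation, and suggest tightening it with the techniques of [11]. They give no bound for the CVaR sets that they prefer and use in their experiments, and they leave conditional shifts to future work.

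In this work, we ask how far such guarantees can be improved for CVaR sets. We allow the expert to name any subset of the features, which covers marginal shifts, conditional shifts and interleavings of the two. Our contributions are as follows:

- We prove a minimax lower bound for every nonempty expert input (Theorem 1). For ROPE it is nearly linear in the number of values of $s^1$. No estimator can therefore recover the merely logarithmic dependence on $|\mathcal S|$ of non-robust evaluation.
- We show that the plug-in estimator matches this bound up to logarithmic factors, for every subpopulation size, every sample size and every $\gamma\ge1/2$ (Theorem 2).
- We separate marginal from conditional shifts. At a fixed subpopulation size, the number of values of $s^1$ multiplies $H^3$ when $s^1$ shifts, and $H^4$ when $s^2$ given $s^1$ shifts.

## 2 Related work

**Robust MDPs.** Non-robust evaluation takes $\tilde\Theta(H^3/\varepsilon^2)$ samples per pair [4, 11]. For rectangular robust MDPs [8], upper and lower bounds are known for total variation and $\chi^2$ sets [15] and for KL sets [17]. The closest result is due to Deng, Khan and Zou [6]. For policy learning with CVaR sets at level $\alpha$, they prove a per-pair upper bound of order $H^4/(\alpha^2\varepsilon^2)$ and a lower bound of order $(1-\alpha\gamma)H^4/(\alpha\varepsilon^2)$, up to logarithms. These works let the joint distribution of the next state shift, so the costs of an expert's input do not arise in them.

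**Worst-Case Subpopulations.** In supervised learning, CVaR sets have been used for marginal shifts [7, 12] and conditional shifts [16]. Monteiro Paes et al. [13] study a related testing problem over many groups. None of these settings has a horizon.

**Nonsmooth Functionals.** Our lower bounds use the moment-matching method developed for estimating $L_1$ norms and distances [5, 9, 10]. Our contribution is two embeddings of that problem into an MDP, which remain valid whatever the expert says about the earlier features. Our upper bound uses the CVaR decomposition of [14] and the total variance argument of [4], the latter in a self-bounding form similar to that of [18].

## 3 Preliminaries

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. We write $QV=\mathbb E_Q[V]$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. A state is a vector of ordered features in $\mathcal S=\mathcal S^1\times\dots\times\mathcal S^d$, where $2\le|\mathcal S^i|<\infty$.

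### 3.1 Robust Evaluation using CVaR Sets

Fix a subpopulation size $\alpha\in(0,1)$ and put $\beta=1-\alpha$. The CVaR set around a distribution $P$ consists of all $Q$ such that $P=\alpha Q+\beta Q'$ for some distribution $Q'$. Equivalently, $\alpha Q\le P$.

### 3.2 Markov Decision Process

The MDP has a finite action set $\mathcal A$, known rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in[1/2,1)$ and unknown transition distributions $P_{s,a}$. The target policy $\pi$ is fixed and may be stochastic. We observe $n$ independent draws from each $P_{s,a}$.

## 4 Our Framework

**Assumption 1 (Expert input).** The expert names a nonempty set $Z\subseteq\{1,\dots,d\}$ of shifting features. Every other feature of the next state is *invariant*: it keeps its conditional distribution given the current state, the action and the preceding features.

The resulting uncertainty set is
$$\mathcal U_\alpha(P)=\big\{Q:\ \alpha Q\le P,\ \ Q(x_{\le i})=Q(x_{<i})P(x_i\mid x_{<i})\text{ for all }x\text{ and all }i\notin Z\big\}.$$
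Conditionals at $P$-null prefixes are immaterial. If $Z$ is an initial segment, this is the CVaR set of ROPE. If $Z$ contains every feature, it is the JointDRO baseline of [1]. If $Z$ is an interval, it describes a conditional shift as in [16].

Let $\rho^\alpha_P(V)=\min_{Q\in\mathcal U_\alpha(P)}QV$. The robust value $V^\pi\in[0,H]^{\mathcal S}$ is the unique solution [8] of
$$V(s)=\sum_a\pi(a\mid s)\big[r(s,a)+\gamma\rho^\alpha_{P_{s,a}}(V)\big].\tag{1}$$

Let $\{i_0+1,\dots,i_1\}$ be the last maximal run of consecutive indices in $Z$. Split a next state as $x=(u,z,y)$, where $z$ is this run, $u$ precedes it and $y$ follows it. Let $J$ and $K$ be the numbers of values of $u$ and $z$, with $J=1$ if $u$ is empty. Put $N=JK$ if $y$ is nonempty, and $N=0$ otherwise. Finally, define
$$\tau=\min\{1,\beta H\},\qquad \Lambda=\frac{\beta H^4J+\tau H^3N}{\alpha}.$$

### 4.1 Lower Bound for Robust OPE

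**Theorem 1 (Minimax lower bound).** For all $\mathcal S,Z,\alpha,\gamma,n$ as above and every estimator $\widehat V$, there is an MDP with one action on which, with probability at least $1/3$,
$$\|\widehat V-V^\pi\|_\infty\ge c\min\Big\{H,\sqrt{\frac{H^3}{n}}\Big\}+c\min\Big\{\frac{\tau H}{\log|\mathcal S|},\sqrt{\frac{\Lambda}{n\log|\mathcal S|}}\Big\}.$$

The hard instances are described in Section 5, and the proof is completed in Appendix A.

### 4.2 Upper Bound for Robust OPE

**Algorithm 1 (Plug-in evaluation).** Form the empirical distributions $\widehat P_{s,a}$. Return the solution $\widehat V^\pi$ of (1) with $\widehat P$ in place of $P$.

For an initial segment $Z$ and known rewards, this is the MDP algorithm of [1]. For a failure probability $\delta\in(0,1)$, put
$$L=\log(10|\mathcal S|^2|\mathcal A|/\delta),\qquad J^+=J+L\log_2^2(2J).$$
Let $\Lambda^+$ be $\Lambda$ with $J^+$ in place of $J$ and with $N$ unchanged. Then $\Lambda^+\le CL\Lambda$.

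**Theorem 2 (Estimation error).** With probability at least $1-\delta$,
$$\|\widehat V^\pi-V^\pi\|_\infty\le C\min\Big\{H,\sqrt{\frac{H^3L}{n}}\Big\}+C\min\Big\{\tau H,\sqrt{\frac{\Lambda^+}{n}}\Big\}.$$

The proof is in Appendix B. Let $n^*(\varepsilon)$ be the least $n$ for which some estimator has error at most $\varepsilon$ with probability at least $3/4$, for every MDP and policy. For $\varepsilon\le c\tau H/\log|\mathcal S|$ and $\delta=1/4$, the two theorems give
$$c\,\frac{H^3+\Lambda/\log|\mathcal S|}{\varepsilon^2}\ \le\ n^*(\varepsilon)\ \le\ C\,\frac{H^3L+\Lambda^+}{\varepsilon^2}.\tag{2}$$
If $\beta H\ge1$ and $J\ge L\log_2^2(2J)$, the two sides differ by a factor $O(\log|\mathcal S|)$.

| State | Shifting features | $\varepsilon^2n^*(\varepsilon)$ |
|---|---|---|
| any | all (JointDRO) | $H^4$ |
| $(s^1,s^2)$ | $s^1$ (ROPE) | $H^4+\lvert\mathcal S^1\rvert H^3$ |
| $(s^1,s^2)$ | $s^2$ given $s^1$ | $\lvert\mathcal S^1\rvert H^4$ |
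| $d$ bits | bit $i$ only | $2^iH^4$ |
| $d\ge2$ bits | all except bit $d$ | $H^4+\lvert\mathcal S\rvert H^3$ |
| $d\ge2$ bits | all except bit $d-1$ | $\lvert\mathcal S\rvert H^4$ |

*Table 1: Special cases of (2) for fixed $\alpha$, ignoring logarithmic factors.*

**Remark.** For fixed $\alpha$ and up to logarithms, ROPE costs no more than JointDRO exactly when $|\mathcal S^1|\lesssim H$. When the expert's input is too expensive, one can add features $i+1,\dots,d$ to $Z$, for some $i<d$. This can only lower the robust value, so the result remains a valid lower bound. It also makes $N=0$ and $J\le|\mathcal S^1|\cdots|\mathcal S^i|$.

## 5 Hard Instances

Both instances have one action and an unknown parameter $\theta\in[-1,1]^m$. A state $s_0$ has reward 0 and the only random transition, which we denote by $P$. A *relay* is a state with reward 0 that moves to $s_0$. All other states are absorbing, with reward 0 unless specified otherwise.

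Deterministic transitions cannot shift. Hence a relay has value $\gamma V^\pi(s_0)$, and an absorbing state with reward $r$ has value $rH$. Put
$$w=\min\{\beta,\alpha/H\},\qquad f(\lambda)=\frac{\gamma\lambda H}{1-\gamma^2+\gamma^2\lambda}.$$
For $\lambda\in[0,1]$, the number $f(\lambda)\in[0,H]$ solves $v=\gamma[(1-\lambda)\gamma v+\lambda H]$.

**Instance I (Unknown shifting mechanism).** Suppose $J\ge6$ and $0<\Delta\le w$. The values of $u$ contain at least $J/3$ disjoint pairs whose members differ only in the invariant feature $i_0$. Reserve one pair to house $s_0$, and call the others $(u_j^+,u_j^-)$ for $j\le m$.

Under $P$, the prefix $u$ is uniform on these $2m$ values and $y$ is constant. Given $u_j^\pm$, the run $z$ takes a value *stay* with probability $\alpha\pm\Delta\theta_j$, and a value *exit* otherwise. Stay states are relays, and exit states have reward 1.

**Instance II (Unknown invariant mechanism).** Suppose $y$ is nonempty, $K\ge3$ and $0<\Delta\le1$. Fix two values $y_0,y_1$ of $y$. Under $P$, the prefix $u$ is uniform. Given $u$:

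- With probability $\alpha-w$, the next state is the relay $(u,\text{stay},y_0)$.
- With probability $\beta$, it is $(u,\text{neutral},y_0)$, which has reward $1/2$.
- Each other value of $z$ has probability $w/(K-2)$. Index these $m=J(K-2)$ *cells* $(u,z)$ by $j$. In cell $j$, we have $y=y_1$ (reward 1) with probability $(1+\Delta\theta_j)/2$, and $y=y_0$ (reward 0) otherwise.

Take $s_0$ to be any state $(u,\text{stay},y_1)$.

The next lemma shows that the values do not depend on which of the earlier features shift.

**Lemma 1 (Values of the instances).** In Instances I and II, respectively,
$$V^\pi(s_0)=f\Big(\frac{\Delta}{2\alpha m}\sum_j|\theta_j|\Big),\qquad V^\pi(s_0)=\frac12f\Big(\frac w\alpha\Big)\Big(1-\frac\Delta m\sum_j(\theta_j)_-\Big).$$

*Proof.* In Instance I, the worst case minimizes the exit probability. Take $Q\in\mathcal U_\alpha(P)$. Since feature $i_0$ is invariant, $\ell_j=\alpha Q(u_j^\pm)/P(u_j^\pm)$ does not depend on the sign. The $\ell_j$ have average $\alpha$. Applying $\alpha Q\le P$ at the stay states gives
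$$\alpha Q(u_j^\pm,\text{exit})\ge(\ell_j-\alpha\mp\Delta\theta_j)/(2m).$$
In each pair, use the sign that makes the last term $+\Delta|\theta_j|$. Summing over pairs gives $\alpha Q(\text{exit})\ge\frac\Delta{2m}\sum_j|\theta_j|$. Equality holds for the feasible $Q$ that keeps the law of $u$ and has $Q(\text{stay}\mid u)=\min\{1,P(\text{stay}\mid u)/\alpha\}$.

In Instance II, let $v\le H/2$ be the claimed value and let $V$ be the corresponding value vector. Put $\lambda=w/\alpha$, and let $\mu_g=\mathbb E_P[V\mid g]$ for $g=(u,z)$. Since $y$ is invariant, every feasible $Q$ satisfies
$$QV=\sum_gQ(g)\mu_g\ge\frac H2-\frac1\alpha\sum_gP(g)\Big(\frac H2-\mu_g\Big)_+=(1-\lambda)\gamma v+\frac{\lambda H}2\Big(1-\frac\Delta m\sum_j(\theta_j)_-\Big).$$
To attain equality, keep the law of $u$. Give conditional weight $P(z\mid u)/\alpha$ to stay and to the cells with $\theta_j<0$. Give the remainder, which is at most $w/\alpha\le\beta/\alpha$, to neutral. Thus $V$ solves (1). ∎

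The instances explain the two powers of $H$ at fixed $\alpha$. In Instance I the adversary deletes a common event almost entirely, and any error in the remainder recurs at every step. In Instance II the uncertain outcomes occur under the worst case itself and end the episode, so they occur only once.

**Example (The plug-in can be optimistic).** Take $d=2$, $Z=\{2\}$, $\alpha=1/2$ and Instance I with $\theta=0$, so that $V^\pi(s_0)=0$. Algorithm 1 returns $f(\widehat\lambda)$, where $\widehat\lambda=\frac1n\sum_u(S_u)_+$ and $S_u$ is the number of exits minus the number of stays at $u$.

Suppose $n\ge J$. Each $S_u$ is symmetric, with variance $v=n/(2m)\ge1$ and fourth moment at most $4v^2$. Hölder's inequality gives $\mathbb E|S_u|\ge\sqrt v/2$, so $\mathbb E\widehat\lambda\ge c\sqrt{J/n}$. One sample changes $\widehat\lambda$ by at most $2/n$, so $\operatorname{Var}\widehat\lambda\le C/n$. Hence, if $J\to\infty$ and $J\le n=o(JH^2)$, then $\widehat V^\pi(s_0)/H\to1$ in probability. A policy with the worst possible robust value then appears to have nearly the best.

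## 6 Conclusions and Future Work

For rectangular CVaR sets, the cost of an expert's input is set by its last run of shifting features, and the plug-in method can be improved by at most logarithmic factors in the minimax sense. We have not determined those factors. Other open directions are other divergences, a separate budget for each shifting feature, and adaptive sampling.

**Broader implications.** A correct expert input can make an estimate statistically unreliable while making its target less pessimistic. Our hard instances have many successor states and are tuned to $\alpha$, so particular applications may be much easier.

## A Proof of Theorem 1 – lower bound for every estimator

**Remark 1 (Matching moments).** For every even $k\ge2$, there are symmetric distributions $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments and with $\mathbb E_{\nu_1}|\theta|-\mathbb E_{\nu_0}|\theta|\ge c/k$. This is [5, Lemma 1], combined with Bernstein's theorem on polynomial approximation of $|x|$. By symmetry, the gap for $\theta_-$ is half as large.

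The following lemma is the standard consequence, in the form that we need.

**Lemma 2 (Estimating a nonsmooth average).** Let $P_*$ be a finite distribution, and let $|\phi|\le1$, $P_*\phi=0$ and $P_*\phi^2=\chi$. We observe $n$ independent pairs $(j,o)$, where $j$ is uniform on $\{1,\dots,m\}$ and $o$ has conditional law $P_*(o)(1+\theta_j\phi(o))$. Let $\psi(\theta)$ be $|\theta|$ or $\theta_-$.

Suppose $m$ exceeds an absolute constant and $n\chi\le m\log m$. Then, for some $\theta\in[-1,1]^m$, any given estimator of $\frac1m\sum_j\psi(\theta_j)$ has error at least $c/\log m$ with probability at least $1/3$.

*Proof.* Take an even $k\in[8\log m,8\log m+2]$. Draw the $\theta_j$ independently, either all from $\nu_0$ or all from $\nu_1$. The labels have the same law in both cases, so condition on them. If label $j$ occurs $n_j$ times, its observations have the following density with respect to $P_*^{n_j}$:
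$$M_b=\sum_{A\subseteq\{1,\dots,n_j\}}\mathbb E_{\nu_b}[\theta^{|A|}]\prod_{i\in A}\phi(o_i),\qquad b\in\{0,1\}.$$
The products are orthogonal, with squared norms $\chi^{|A|}$. Hence $\|M_1-M_0\|_2^2\le4\sum_{r>k}\binom{n_j}r\chi^r$.

We have $\mathbb E\binom{n_j}r\le(n/m)^r/r!$. By subadditivity over labels and Jensen's inequality, the two laws of the data have total variation distance at most
$$m\Big(\sum_{r>k}\frac{(\log m)^r}{r!}\Big)^{1/2}\le m\,2^{-k/2}\le\frac18.$$

Let $\Gamma\ge c/\log m$ be the gap between the two prior means of $\psi$. For large $m$, Chebyshev's inequality shows that the target is less than $\Gamma/4$ from its prior mean with probability at least $15/16$. On that event, an estimate with error below $\Gamma/4$ identifies the prior. So the two probabilities of an error of at least $\Gamma/4$ sum to at least $1-\frac18-\frac18$. One of them exceeds $1/3$. ∎

*Proof of Theorem 1.* We prove three lower bounds and combine them.

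**Step 1 (Two states).** This step follows the idea of [6]. Let $s_0,s_1$ differ only in feature $i_1$. Let $s_1$ be absorbing with reward 1. Let $s_0$ have reward 0, stay in place with probability $\alpha(1-\lambda)$, and move to $s_1$ otherwise. All other states are absorbing.

The worst-case exit probability is $\lambda$, so $V^\pi(s_0)=\gamma\lambda H/(1-\gamma+\gamma\lambda)$. This has derivative at least $H^2/8$ on $[0,1/H]$. Compare $\lambda=1/H$ with $\lambda=1/H-\Delta$, where
$$\Delta=\min\Big\{\frac1H,\sqrt{\frac{1-\alpha\gamma}{16\alpha n}}\Big\}.$$
The $\chi^2$ divergence of one sample is at most $2\alpha\Delta^2/(1-\alpha\gamma)\le1/(8n)$. Since KL is at most $\chi^2$, Pinsker's inequality bounds the total variation distance between the datasets by $1/4$. Also $1-\alpha\gamma\ge\max\{\beta,1/H\}$. So, on one of the two instances, with probability at least $3/8$ the error is at least
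$$c\min\Big\{H,\sqrt{\frac{H^3+\beta H^4}{\alpha n}}\Big\}.\tag{3}$$

For the next two steps, note that $H^2w/\alpha\ge\tau H$. Also $f(0)=0$ and
$$f'(\lambda)=\frac{\gamma(1+\gamma)}{(1-\gamma^2+\gamma^2\lambda)^2}\ge\frac{H^2}{12}\quad\text{on }[0,1/H].\tag{4}$$

**Step 2 (Instance I).** Suppose $J$ exceeds a large constant, so that $J/4\le m\le|\mathcal S|$. A transition consists of a uniform pair index $j$ and an observation $o=(\pm,z)$. Lemma 2 applies with
$$\phi(\pm,\text{stay})=\pm\Delta/\alpha,\qquad\phi(\pm,\text{exit})=\mp\Delta/\beta,\qquad\chi=\Delta^2/(\alpha\beta).$$
Choose $\Delta=\min\{w,\sqrt{\alpha\beta m\log m/n}\}$.

By Lemma 1 and (4), $V^\pi(s_0)$ is a function of $\frac1m\sum_j|\theta_j|$ with slope at least $H^2\Delta/(24\alpha)$. Projecting an estimate onto the range of this function and inverting it gives an estimate of that average. Lemma 2 therefore gives an error in the value of at least
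$$\frac{cH^2\Delta}{\alpha\log m}\ge c\min\Big\{\frac{\tau H}{\log|\mathcal S|},\sqrt{\frac{\beta H^4J}{\alpha n\log|\mathcal S|}}\Big\}.\tag{5}$$
For bounded $J$, the bound on the right follows from (3).

**Step 3 (Instance II).** Suppose $K\ge3$ and $N$ exceeds a large constant, so that $N/3\le m\le|\mathcal S|$. Apply Lemma 2 with $o\in\{y_0,y_1,*\}$ and
$$P_*=(w/2,\,w/2,\,1-w),\qquad\phi=(-\Delta,\Delta,0),\qquad\chi=w\Delta^2.$$
A transition can be generated from $(j,o)$ without knowing $\theta$. If $o\ne*$, output cell $j$ with $y=o$. Otherwise draw a uniform $u$, and choose stay or neutral in the ratio $(\alpha-w):\beta$.

Choose $\Delta=\min\{1,\sqrt{m\log m/(wn)}\}$. By Lemma 1 and (4), the value is affine in $\frac1m\sum_j(\theta_j)_-$, with absolute slope at least $H^2w\Delta/(24\alpha)$. The error is therefore at least
$$\frac{cH^2w\Delta}{\alpha\log m}\ge c\min\Big\{\frac{\tau H}{\log|\mathcal S|},\sqrt{\frac{\tau H^3N}{\alpha n\log|\mathcal S|}}\Big\}.\tag{6}$$
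For bounded $N$, the bound on the right follows from (3). For $K=2$ it follows from (5), since then $\tau H^3N\le2\beta H^4J$.

The largest of (3), (5) and (6) is at least a third of their sum, which proves the theorem. ∎

## B Proof of Theorem 2 – error bound for the plug-in estimator

**Notation.** Write $V=V^\pi$, which does not depend on the data. For Lemmas 3 and 4, fix a state-action pair, with true distribution $P$ and empirical distribution $\widehat P$. For $g=(u,z)$, let $n_g$ be the number of samples with prefix $g$.

Let $\widetilde P$ combine the empirical law of $g$ with the true law of $y$ given $g$. For any level $\ell\in(0,1)$, the members of $\mathcal U_\ell(\widehat P)$ and $\mathcal U_\ell(\widetilde P)$ correspond bijectively through their common law $q$ of $g$. We call corresponding members $\widehat Q,\widetilde Q$ *twins*. They satisfy $q_g\le n_g/(\ell n)$.

**Remark 2 (Concentration).** We use three known facts about $k$ independent, identically distributed samples.

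1. For a distribution $p$ on $M$ points, $\mathbb E\exp(k\,\mathrm{KL}(\widehat p\|p)/2)\le2^{M-1}$ [2]. Also $\sum_c(\sqrt{\widehat p_c}-\sqrt{p_c})^2\le\mathrm{KL}(\widehat p\|p)$.
2. For samples in $[0,B]$ with empirical variance $\widehat\sigma^2$, the sample mean has error at most $\sqrt{2\widehat\sigma^2x/k}+3Bx/k$ with probability at least $1-3e^{-x}$ [3].
3. With true variance $\sigma^2$, the error is at most $\sqrt{2\sigma^2x/k}+Bx/k$ with probability at least $1-2e^{-x}$ (Bernstein's inequality).

**Remark 3 (Complementary subpopulation).** The invariance constraints are linear in $Q$, and $P$ satisfies them. Hence $Q\mapsto(P-\alpha Q)/\beta$ is a bijection from $\mathcal U_\alpha(P)$ to $\mathcal U_\beta(P)$. It follows that
$$\alpha\rho_P^\alpha(V)=PV-\beta H+\beta\rho_P^\beta(H-V).\tag{7}$$
The same identity holds for $\widehat P$ and $\widetilde P$.

Consider the tree of positive-probability prefixes $x_{\le i}$ for $0\le i\le i_0$. Attach the pairs $g=(u,z)$ of positive probability as leaves below $u$. Call an internal node shifting or invariant according to the next feature. Write $p_c$ for the conditional probabilities of its children.

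Given $W\in[0,H]^{\mathcal S}$, define $F_g(\ell)=\ell\,\mathbb E_P[W\mid g]$ at the leaves, for $\ell\in[0,1]$. At internal nodes, define
$$F_v(\ell)=\begin{cases}\sum_cp_cF_c(\ell),&v\text{ invariant},\\[2pt] \min\big\{\sum_cp_cF_c(\ell_c):\ \ell_c\in[0,1],\ \sum_cp_c\ell_c=\ell\big\},&v\text{ shifting}.\end{cases}\tag{8}$$

**Lemma 3 (Recursion over features).** We have $F_{\rm root}(\ell)=\ell\rho_P^\ell(W)$. Each $F_v$ has the form $F_v(\ell)=\int_0^H(\ell-G_v(t))_+\,dt$, where $G_v$ is the distribution function of a law on $[0,H]$. At shifting nodes, $G_v=\sum_cp_cG_c$.

*Proof.* Parametrize $Q$ by $\ell_v=\ell Q(v)/P(v)$. Then $Q\in\mathcal U_\ell(P)$ exactly when the following hold: the conditional law of $y$ is unchanged, all $\ell_v$ lie in $[0,1]$, each $\ell_v$ is the $p$-average over its children, and $\ell_c=\ell_v$ below invariant nodes. Minimizing $\ell QW$ from the leaves upward gives (8).

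The integral in the statement equals the integral over $[0,\ell]$ of the quantile function of $G_v$. An average of quantile functions is a quantile function, which handles invariant nodes.

The same integral is also the minimum of $\int t\,d\sigma(t)$ over submeasures $\sigma$ of that law with mass $\ell$. The submeasures of a mixture are exactly the mixtures of submeasures, which handles shifting nodes. ∎

**Lemma 4 (One-step errors).** With probability at least $1-(i_0+9)e^{-L}$, the following hold for all $\ell\in(0,1)$ and $W\in\{V,H-V\}$.

(a) $|\rho^\ell_{\widetilde P}(W)-\rho^\ell_P(W)|\le CH\sqrt{J^+/(\ell n)}$.

(b) All twins at level $\ell$ satisfy
$$|\widehat QW-\widetilde QW|\le C\sqrt{\frac{N+L}{\ell n}\operatorname{Var}_{\widehat Q}(V)}+CH\frac{N+L}{\ell n}.$$

(c) For every $\widehat Q\in\mathcal U_\alpha(\widehat P)$, both $|\widehat PV-PV|$ and $|\widetilde PV-PV|$ are at most
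$$C\sqrt{\operatorname{Var}_{\widehat Q}(V)L/n}+CH\sqrt{\beta L/n}+CHL/n.$$

*Proof of (a).* Consider nodes visited by $n_v>0$ samples. Let $\widetilde F_v$ be the functions (8) for $\widetilde P$. They agree with $F_v$ at the leaves. Let $F_v^\circ$ be the result of applying (8), with the empirical weights $\widehat p_c=n_c/n_v$, to the true functions $F_c$. At shifting nodes, put $G_v^\circ=\sum_c\widehat p_cG_c$. Define
$$h_v^2=\begin{cases}\sum_c(\sqrt{\widehat p_c}-\sqrt{p_c})^2,&\text{at depth less than }i_0,\\[2pt] \frac1H\int_0^H\big(\sqrt{G_v^\circ(t)}-\sqrt{G_v(t)}\big)^2dt,&\text{at depth }i_0.\end{cases}$$
We first show that
$$|F_v^\circ(\ell)-F_v(\ell)|\le2H\sqrt\ell\,h_v.\tag{9}$$
At invariant nodes, this follows from $0\le F_c(\ell)\le\ell H$ and $\|\widehat p-p\|_1\le2h_v$. At shifting nodes, use Lemma 3 and
$$|(\ell-x)_+-(\ell-x')_+|\le2\sqrt\ell\,|\sqrt x-\sqrt{x'}|.$$
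At depth $i_0$, Cauchy–Schwarz then gives (9). At smaller depths, the triangle inequality for the vectors $(\sqrt{\widehat p_cG_c(t)})_c$ and $(\sqrt{p_cG_c(t)})_c$ gives $|\sqrt{G_v^\circ(t)}-\sqrt{G_v(t)}|\le h_v$, and (9) follows again.

Let $D_i(v)$ be the sum of $n_{v'}h_{v'}^2$ over the depth-$i$ nodes $v'$ of the subtree rooted at $v$. We claim that
$$|\widetilde F_v(\ell)-F_v(\ell)|\le2H\sqrt{\ell/n_v}\,\sum_{i\le i_0}\sqrt{D_i(v)}.\tag{10}$$
Use induction from the leaves. Whenever $\sum_c\widehat p_c\ell_c=\ell$, Cauchy–Schwarz gives
$$\sum_c\widehat p_c\sqrt{\ell_cD_i(c)/n_c}=\frac1{n_v}\sum_c\sqrt{n_c\ell_cD_i(c)}\le\sqrt{\ell D_i(v)/n_v}.$$
So the terms of (10) with $i$ greater than the depth of $v$ bound $|\widetilde F_v-F_v^\circ|$. Inequality (9) supplies the remaining term.

Given the counts at depth $i$, the variables $h_v$ at that depth are independent. Fact 1 gives $\mathbb Ee^{D_i(\mathrm{root})/2}\le2^{M_i}$, where $M_i=|\mathcal S^1|\cdots|\mathcal S^{i+1}|$ for $i<i_0$ and $M_{i_0}=J$. For $i=i_0$, this uses the fact with $M=2$ for each empirical frequency $G_v^\circ(t)$, followed by Jensen's inequality over $t$.

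Hence $D_i(\mathrm{root})\le2(M_i+L)$, except with probability $e^{-L}$. Only depth $i_0$ depends on $W$, so there are $i_0+2$ such events. The $M_i$ with $i<i_0$ grow geometrically to $J$, and $i_0+1\le\log_2(2J)$. Therefore $\sum_i\sqrt{D_i(\mathrm{root})}\le C\sqrt{J^+}$. Dividing (10) at the root by $\ell$ proves (a).

*Proof of (b).* It suffices to treat $W=V$ and nonempty $y$. For each observed $g$, let $\mu_g$ and $\widehat\mu_g$ be the true and empirical conditional means of $V$, and let $\widehat\sigma_g^2$ be the empirical conditional variance. Let $\omega_g$ be the least $x\ge0$ such that
$$|\widehat\mu_g-\mu_g|\le\sqrt{2\widehat\sigma_g^2x/n_g}+3Hx/n_g.$$
Given the counts, the $\omega_g$ are independent, and Fact 2 gives $\mathbb Ee^{\omega_g/2}\le4$. Thus $\sum_g\omega_g\le3(N+L)$, except with probability $e^{-L}$. On this event,
$$\sum_gq_g\omega_g/n_g\le3(N+L)/(\ell n).$$
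Now bound $\sum_gq_g|\widehat\mu_g-\mu_g|$ by Cauchy–Schwarz, using $\sum_gq_g\widehat\sigma_g^2\le\operatorname{Var}_{\widehat Q}(V)$.

*Proof of (c).* Let $\sigma^2=\operatorname{Var}_P(V)$. Apply Fact 3 to $V$, $\mathbb E_P[V\mid g]$ and $(V-PV)^2$. Their variances are at most $\sigma^2$, $\sigma^2$ and $H^2\sigma^2$, and the total failure probability is at most $6e^{-L}$.

The first two applications bound both errors in (c) by $\sigma\sqrt{2L/n}+HL/n$. Since the errors are also at most $H$, we get $(\widehat PV-PV)^2\le CH^2L/n$. The third application gives
$$\sigma^2\le2\widehat P(V-PV)^2+4H^2L/n\le2\operatorname{Var}_{\widehat P}(V)+CH^2L/n.$$
Finally, $\widehat P$ is a mixture that puts weight $\alpha$ on $\widehat Q$. Hence
$$\operatorname{Var}_{\widehat P}(V)\le\widehat P(V-\widehat QV)^2\le\operatorname{Var}_{\widehat Q}(V)+\beta H^2.\qquad∎$$

**Lemma 5 (Accumulation over the horizon).** For $\xi,\zeta\ge0$, put $E(\widehat Q)=\sqrt{\xi\operatorname{Var}_{\widehat Q}(V)}+\zeta$. Suppose that, at every state-action pair,

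(i) every $\widehat Q\in\mathcal U_\alpha(\widehat P)$ satisfies $\rho_P^\alpha(V)\le\widehat QV+E(\widehat Q)$, and

(ii) some $\widehat Q\in\mathcal U_\alpha(\widehat P)$ satisfies $\widehat QV\le\rho_P^\alpha(V)+E(\widehat Q)$.

Then $\|\widehat V^\pi-V\|_\infty\le4\sqrt{\xi H^3}+4\xi H^2+2H\zeta$.

*Proof.* Choose any $\widehat Q_{s,a}\in\mathcal U_\alpha(\widehat P_{s,a})$ at each pair. Let $M$ and $r^\pi$ be the transition matrix and the rewards averaged over $\pi$. With squares and square roots taken entrywise, put
$$R=(I-\gamma M)^{-1},\qquad b=\sqrt{\xi\operatorname{Var}_M(V)}+\zeta,\qquad X=\|Rb\|_\infty.$$
Jensen's inequality and the law of total variance give $\sum_a\pi(a\mid s)E(\widehat Q_{s,a})\le b(s)$. So (i) implies
$$V-\gamma MV\le r^\pi+b.\tag{11}$$
Consequently,
$$\gamma\operatorname{Var}_M(V)\le(\gamma M-I)V^2+(V+\gamma MV)(V-\gamma MV)\le(\gamma M-I)V^2+2H(1+b).$$
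The matrix $R$ is nonnegative with row sums $H$, and $\gamma\ge1/2$. Applying $R$ gives $R\operatorname{Var}_M(V)\le4H(H+X)$. By Cauchy–Schwarz,
$$X\le2H\sqrt{\xi(H+X)}+H\zeta\le2\sqrt{\xi H^3}+X/2+2\xi H^2+H\zeta.$$
Thus $X$ obeys the claimed bound for every choice of the $\widehat Q_{s,a}$.

First choose the minimizers for $\widehat V^\pi$. Then $\widehat V^\pi=Rr^\pi$, and (11) gives $V\le\widehat V^\pi+X$. Next choose the distributions from (ii). Then $V\ge Rr^\pi-X\ge\widehat V^\pi-X$. ∎

*Proof of Theorem 2.* Since $i_0+9\le10|\mathcal S|$, Lemma 4 holds at all pairs with probability at least $1-\delta$. We verify the hypotheses of Lemma 5 in two cases.

**Case 1: $\beta H\ge1$.** For every $\widehat Q\in\mathcal U_\alpha(\widehat P)$,
$$|\rho^\alpha_{\widetilde P}(V)-\rho^\alpha_P(V)|\le CH\sqrt{\frac{\beta J^+}{\alpha n}}+C\sqrt{\frac{\operatorname{Var}_{\widehat Q}(V)L}{n}}+\frac{CHL}n.$$
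For $\alpha\le1/2$, this follows from (a) at level $\alpha$. For $\alpha>1/2$, it follows from (7), (a) at level $\beta$, (c), and $J^+\ge L$.

Combine this bound with (b) at level $\alpha$. Hypothesis (i) holds because $\rho^\alpha_{\widetilde P}(V)\le\widetilde QV$ for the twin of any $\widehat Q$. Hypothesis (ii) holds for the twin of a minimizer $\widetilde Q$. The parameters are
$$\xi=\frac{C(N+L)}{\alpha n},\qquad\zeta=CH\sqrt{\frac{\beta J^+}{\alpha n}}+CH\xi.$$
The error is therefore at most $C\big(\sqrt{\xi H^3}+\xi H^2+\sqrt{\Lambda^+/n}\big)$.

The term $\xi H^2$ can be dropped. If $\xi H\le1$, it is at most $\sqrt{\xi H^3}$. Otherwise $\sqrt{\xi H^3}$ exceeds the trivial error bound $H$. Here $\tau=1$ and $H^3L\le\beta H^4J^+$, so $\xi H^3\le C\Lambda^+/n$. The error is at most $C\min\{H,\sqrt{\Lambda^+/n}\}$.

**Case 2: $\beta H<1$.** Now $\alpha>1/2$ and $\tau=\beta H$. Parts (a) and (b) at level $\beta$, together with the trivial bound $H$, give
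$$|\rho^\beta_{\widehat P}(H-V)-\rho^\beta_P(H-V)|\le CH\min\Big\{1,\sqrt{\frac{J^++N}{\beta n}}\Big\}.$$
By (7) and (c), every $\widehat Q\in\mathcal U_\alpha(\widehat P)$ satisfies $|\rho^\alpha_{\widehat P}(V)-\rho^\alpha_P(V)|\le E(\widehat Q)$, with
$$\xi=\frac{CL}n,\qquad\zeta=CH\xi+CH\sqrt{\frac{\beta L}n}+CH\min\Big\{\beta,\sqrt{\frac{\beta(J^++N)}n}\Big\}.$$
This gives (i), and it gives (ii) for a minimizer $\widehat Q$.

In the bound of Lemma 5, the last term of $\zeta$ contributes at most $C\min\{\tau H,\sqrt{\Lambda^+/n}\}$. Since $\beta<1/H$, all the other terms total at most $C(\sqrt{H^3L/n}+H^2L/n)$. If $n\ge HL$, this is at most $C\min\{H,\sqrt{H^3L/n}\}$. If $n<HL$, the theorem follows from the trivial error bound $H$. ∎
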